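# Anytime-Valid $F$-Tests from Randomization Alone: Refitting Any Convex Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment shortens sequential experiments. The standard stopping boundaries, however, have finite-sample guarantees only if a Gaussian linear model holds or each unit's prediction is frozen on arrival. We show that randomization can replace both requirements. Let the baseline outcomes be arbitrary and the treatment effect constant, and refit the adjustment after every observation by least squares over any convex class of functions. The resulting score statistic need not be a martingale in any filtration. We prove that it crosses every boundary with at most a constant times the probability that Brownian motion does, when time is measured by the residual sum of squares. The constant depends only on the number of treatments, and the design may be response-adaptive.

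For a single treatment, using the random numbers behind the assignments gives a closed-form test with Type I error at most $\alpha$. With ordinary coin flips in their place, the error exceeds $\alpha$ by at most a term that vanishes with a Lyapunov ratio. Convexity cannot be dropped. Refitting can be polynomially faster than freezing: with a time trend of $p$ coefficients our test stops after $p+O(1)$ observations, while every test supermartingale in the data filtration needs at least order $p^2/\log p$. We also obtain nonasymptotic confidence sequences for average effects under bounded heterogeneity, and a sequential probability ratio test between any two convex Gaussian hypotheses.

**Keywords:** Anytime-Valid Inference, Randomization Inference, Covariate Adjustment, Confidence Sequences, Convex Regression, Gaussian Comparison, A/B Testing

## 1 Introduction

### 1.1 Why Refit?

An analyst who monitors an experiment usually reruns the regression at each look. This revises the residual of every earlier unit. Model-free martingale methods forbid such revisions, since each unit must keep the prediction it received on arrival. There are three reasons to want a guarantee for the analyst's procedure.

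First, early predictions are poor, and freezing them makes their errors permanent. Second, with time trends or seasonal terms, a prediction made on arrival is an extrapolation, whereas a refit interpolates. Third, adjustments now include shape-constrained regression, norm-constrained regression and stacked ensembles. An asymptotic justification requires a separate analysis of each learner, and assumptions on the outcomes that are hard to check.

### 1.2 Motivation

Lindon et al. (2022) construct a sequential $F$-test for $\delta$ in the model $y_i=x_i'\beta+a_i'\delta+\varepsilon_i$. It refits at every step, and $p$ nuisance covariates cost only $p$ degrees of freedom. Their proof uses group invariance, which relies on Gaussian errors and a linear space of regression functions. We keep the treatment term and discard the rest:

$$y_i=\mu_i+a_i'\delta. \tag{1}$$

Here $a_i\in\mathbb R^d$ is the randomized treatment. The baselines $\mu_i$ and covariates $x_i$ are arbitrary fixed sequences. If they are random and unaffected by the assignments, we condition on them.

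Let $\mathcal F$ be any nonempty convex class of functions. Let $\mathcal F_n\subset\mathbb R^n$ be the closure of $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$, and $\Pi_n$ the Euclidean projection onto it. Examples include linear models, the constrained lasso, balls in a reproducing kernel Hilbert space, monotone or convex functions, and convex hulls of trees. To test $\delta=\delta_0$, compute

$$r_n(\delta_0)=(Y_n-A_n\delta_0)-\Pi_n(Y_n-A_n\delta_0),\qquad V_n(\delta_0)=\|r_n(\delta_0)\|^2,\qquad S_n(\delta_0)=Z_n'r_n(\delta_0). \tag{2}$$

The rows of $Y_n$, $A_n$ and $Z_n$ are $y_i$, $a_i'$ and $z_i'$. The *score* $z_i\in\mathbb R^d$ represents the randomization of unit $i$. We use two kinds.

*Gaussian scores* ($d=1$). Suppose $a_i=1$ with a known probability $\pi_i$, which may depend on the past, and $a_i=-1$ otherwise. This can be implemented by drawing independent $z_i\sim N(0,1)$ and treating unit $i$ when $z_i>\Phi^{-1}(1-\pi_i)$. If $z_i$ was not recorded, it can be drawn afterwards from the appropriate truncated normal law.

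*Centered scores.* Suppose $a_i\in\{-1,1\}^d$ has independent coordinates given the past, and put $z_i=a_i-\mathbb E[a_i\mid\text{past}]$.

Both kinds satisfy, for some $\kappa\ge1$,

$$\mathbb P[\theta'Z_n'v\ge u]\le\kappa\,(1-\Phi(u))\quad\text{for all } n,\text{ all } u\ge0\text{ and all fixed unit vectors }\theta,v. \tag{3}$$

For Gaussian scores $\kappa=1$. For centered scores $\kappa=5.7$, by the following theorem of Pinelis (2006). If each martingale difference $\xi_i$ lies in a predictable interval of nonrandom length $2s_i$, and $\sum s_i^2=1$, then $\mathbb P[\sum\xi_i\ge u]\le 5!(e/5)^5(1-\Phi(u))$.

Condition (3) controls $S_n$ at one time. The problem is to control it at all times while the coefficients of past scores keep changing. Section 2 states the results, Section 3 proves the main theorem from two lemmas, and the appendices contain the remaining proofs.

### 1.3 Literature Review

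The closest work is Lindon et al. (2022), which builds on the normal mixture of Robbins (1970). A later version (Lindon et al., 2024) and Lindon (2026) remove the Gaussian model asymptotically, for independent sampling and a fixed linear regression, in the framework of Waudby-Smith et al. (2024). Nonasymptotic model-free methods, such as those of Howard et al. (2021) and Grünwald, Henzi and Lardy (2024), use test supermartingales and never revise past contributions. Theorem 2.6 bounds the power of all such methods. Its proof uses the fork-convexity idea of Ramdas et al. (2022).

At a fixed sample size, randomization tests on residuals are due to Gail et al. (1988) and Rosenbaum (2002). Gaussian tail bounds for random signs go back to Efron (1969) and Pinelis (1994), and the sharp constant is due to Bentkus and Dzindzalieta (2015). Xia et al. (2026) study how a random design protects the fixed-$n$ $F$-test.

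Fixed-$n$ tests can be made sequential by union bounds or mixtures over time (Ramdas and Wang, 2025, Section 7.9), which enlarge the boundary. They can also be calibrated by simulation (Plamadeala and Rosenberger, 2012). Our results concern the original Brownian boundaries.

In group sequential trials, adjusted statistics have independent increments under a correct model (Jennison and Turnbull, 1997), but can lose them otherwise. Van Lancker et al. (2022) restore the property asymptotically by transforming the statistics. We show that for convex least squares the departure always has the conservative sign. Our tools are the inequality of Slepian (1962), chaining by half-spaces (Talagrand, 2014), and the double-sum method of Pickands (1969).

### 1.4 Notation

Vectors of different lengths are padded with zeros, and $\circ$ is the entrywise product. We write $\Phi$ for the standard normal distribution function and $W$ for standard Brownian motion in $\mathbb R^d$. A statistic written without an argument is evaluated at the true $\delta$. In particular, $r_n$ is the residual of $(\mu_1,\dots,\mu_n)$, so **$r_n$ and $V_n$ are not random**. Positive constants $C$ and $c$ may change from line to line.

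## 2 Main Results: Refitted Sequential $F$-Tests

**Theorem 2.1.** *Assume (1) and let $\mathcal F$ be convex. Let $b_n\in(0,\infty]$ be any boundary. It may depend on the baselines and covariates, for example through $V_n$, but not on the scores.*

*(i) For Gaussian scores,*
$$\mathbb P[\exists n:S_n\ge b_n]\le\mathbb P[\exists n:W(V_n)\ge b_n],$$
*and the same bound holds for $-S_n$.*

*(ii) For any scores satisfying (3),*
$$\mathbb P[\exists n:\|S_n\|\ge b_n]\le C_d\,\kappa\;\mathbb P[\exists n:\|W(V_n)\|\ge b_n], \tag{4}$$
*where $C_d$ depends only on $d$. If $d=1$, then (4) also holds without the norms.*

The class $\mathcal F$ may be misspecified and of any size, and the fits need not converge. Setting $b_n=\infty$ between looks covers all group sequential efficacy boundaries.

Some factor in (4) is necessary. With fair coins, $\mathcal F=\{0\}$, $\mu_1=\mu_2=1$ and one look with $b_2=2$, the ratio of the two probabilities is $3.178\ldots$

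For $\phi>0$, define the mixture statistic

$$B_n(\delta_0)=\Big(\frac{\phi}{\phi+V_n(\delta_0)}\Big)^{d/2}\exp\Big(\frac{\|S_n(\delta_0)\|^2}{2(\phi+V_n(\delta_0))}\Big). \tag{5}$$

**Corollary 2.2.** *Let $0<\alpha<1$. For Gaussian scores,*
$$\mathbb P[\exists n:B_n\ge\alpha^{-1}+\tfrac12]\le\alpha .$$
*For any scores satisfying (3), $\mathbb P[\exists n:B_n\ge C_d\kappa/\alpha]\le\alpha$. In each case, the sets of $\delta_0$ for which $B_n(\delta_0)$ is below the threshold form a $1-\alpha$ confidence sequence for $\delta$.*

The next theorem shows that the factor $C_d\kappa$ is unnecessary for coin flips when no residual dominates.

**Theorem 2.3.** *Let $d=1$. Let the assignments be independent with a common treatment probability $\pi\in(0,1)$, and let $z_i$ be $a_i$ standardized to mean zero and variance one. Put*
$$\eta=\sup_n\ (\phi+V_n)^{-3/2}\sum_{i\le n}|r_{n,i}|^3 .$$
*Then, with $C_\pi$ depending only on $\pi$,*
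$$\mathbb P[\exists n:B_n\ge\alpha^{-1}+\tfrac12]\le\alpha+C_\pi\,\eta^{1/7}.$$

If the residuals are bounded by $R$, then $\eta\le R/\sqrt\phi$. Tests tuned to small effects use large $\phi$. In that regime the nominal level is therefore approached uniformly over all convex classes and over an infinite horizon.

### 2.1 Refitted $t$-Tests

Take $d=1$, fair coins and $z_i=a_i$. Let $\mathcal F$ be linear, with projection matrix $P_n$ of rank $p$, and put $I_n=A_n'(\mathrm{Id}-P_n)A_n$. When $I_n>0$,

$$S_n(\delta_0)=(\hat\delta_n-\delta_0)I_n,\qquad V_n(\delta_0)=\mathrm{RSS}_n+(\hat\delta_n-\delta_0)^2I_n,$$

where $\hat\delta_n$ and $\mathrm{RSS}_n$ come from the full least squares fit. So (5) needs only the usual regression output. Under a Gaussian model and near the null, $I_n\approx n-p$ and $V_n\approx\sigma^2(n-p)$. Then (5) matches the large-sample statistic of Lindon et al. (2022), with their tuning parameter equal to $\phi/\sigma^2$.

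Gaussian scores multiply the mean of $S_n(\delta_0)$ by $\mathbb E|z_1|\approx0.8$. The exact guarantee in Corollary 2.2 therefore costs about 25% in width.

The score form matters. Suppose there are no covariates and the outcomes are nearly constant. The event $a_1=\dots=a_n$ has probability $2^{1-n}$, and on it the Bayes factor of Lindon et al. (2022) is about $(1+n/\phi)^{(n-1)/2}$. Under randomization, its Type I error is thus not bounded by any constant multiple of $\alpha$.

For a general convex class, the role of $I_n$ is played by
$$I_n(L)=\operatorname{dist}^2\big(A_n,\;L^{-1}(\mathcal F_n-\mathcal F_n)\big).$$
This is the part of the assignment vector that the class cannot fit. It equals $I_n$ when $\mathcal F$ is linear.

**Proposition 2.4.** *Let $z_i=a_i\in\{-1,1\}$ and $\Delta=|\delta-\delta_0|>0$. Then*
$$|S_n(\delta_0)-S_n|\ge\Delta\,I_n(\Delta),\qquad \sqrt{V_n(\delta_0)}\le\sqrt{V_n}+\Delta\sqrt n .$$

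A class that is too rich can make $I_n(\Delta)$ small and so reduce power. Validity is unaffected as long as the class is convex.

**Example 2.5 (convexity cannot be dropped).** Take fair coins, $z_i=a_i$, $\mu_i=0$ and $x_i=i$. Let $\mathcal F=\{f_1,f_2,\dots\}$, where $f_k(k)=0$, $f_k(k+1)=2$, and all other values are independent random signs. At time $n$ the unique least squares fit is $f_n$, and $V_n=n-1$.

Given the assignments, the $S_n$ are independent sums of $n-1$ signs. Since $\mathbb P[S_n^2\ge1.5\,n\log n]=n^{-3/4+o(1)}$, the Borel–Cantelli lemma gives $\limsup B_n=\infty$ almost surely. By Fubini's theorem, some fixed class has Type I error one at every threshold.

### 2.2 The Cost of Not Refitting

Let $h_i$ be the leverage of unit $i$ in the regression on $x_1,\dots,x_i$, and put
$$J_n=\sum_{i\le n}(1-h_i).$$
The same sum with leverages computed from all $n$ units equals $n-p$, when the design has rank $p$.

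**Theorem 2.6.** *Let $y_i=x_i'\beta+a_i\delta+\varepsilon_i$, with fixed $x_i\in\mathbb R^p$, fair coins $a_i$ and independent $N(0,1)$ errors. Let $M_n\ge0$, with $M_0=1$, be a supermartingale in the filtration generated by $(y_i,a_i,z_i)$ for $\delta=0$ and every $\beta$. Then for all $n$ and $\delta$,*
$$\inf_\beta\ \mathbb P_{\beta,\delta}\Big[\max_{k\le n}M_k\ge\alpha^{-1}\Big]\le\Phi\big(|\delta|\sqrt{J_n}-\Phi^{-1}(1-\alpha)\big).$$

Every model-free test supermartingale is covered. For exchangeable covariates in general position, $\mathbb Eh_i=p/i$ when $i\ge p$. Hence $\mathbb EJ_n\approx n-p-p\log(n/p)$, which at $n=2p$ is less than a third of $n-p$. With a time trend the gap is much larger.

**Corollary 2.7.** *In Theorem 2.6, take $x_i=(1,i,\dots,i^{p-1})'$ and fix $\delta\ne0$, $\alpha$ and $\phi$.*

*(i) There is a $K$, independent of $p$ and $\beta$, such that each test in Corollary 2.2, with the linear adjustment, rejects $\delta_0=0$ by time $p+K$ with probability at least $0.99$.*

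*(ii) As $p\to\infty$, every supermartingale test in Theorem 2.6 has worst-case power at most $\alpha+o(1)$ up to time $p^2/(6\log p)$.*

### 2.3 Heterogeneous Treatment Effects

Now let $y_i=\mu_i+a_i\tau_i$, with fair coins, $z_i=a_i$ and a known bound $|\tau_i-\tau_j|\le L$, where $L>0$. The average treatment effect among the first $n$ units is $2\bar\tau_n$, where $\bar\tau_n=n^{-1}\sum_{i\le n}\tau_i$. As before, $r_n$ and $V_n$ refer to the baselines. Define
$$D_n=\log\mathbb E\exp\{(n-I_n(L))/4\},$$
which does not depend on the outcomes.

**Theorem 2.8.** *Let $b$ be a positive nondecreasing function, and let $\alpha_0=\mathbb P[\exists n:|A_n'r_n|\ge b(V_n)]$. For $0<\alpha_1<1$, put $\ell_n=\log(3n(n+1)/\alpha_1)$. With probability at least $1-\alpha_0-\alpha_1$, for all $n$,*
$$|S_n(\bar\tau_n)|<b\Big(\big(\sqrt{V_n(\bar\tau_n)}+L\sqrt{2\ell_n}\big)^2\Big)+4L(D_n+\ell_n). \tag{6}$$
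*If $\mathcal F$ is linear of dimension $p$, then $D_n\le\frac p2\log2$.*

Theorem 2.1 bounds $\alpha_0$, as does Theorem 2.3 for the mixture boundary. Inverting (6) therefore gives a nonasymptotic confidence sequence for $\bar\tau_n$. For the mixture boundary, the corrections are of lower order when $V_n\asymp n$ and $D_n=O(\sqrt n)$.

## 3 Theory

### 3.1 Convex Geometry

The following observation takes the place of group invariance. Put $r_0=0$ and $V_0=0$.

**Lemma 3.1.** *For $0\le m\le n$ we have $\langle r_m,r_n\rangle\ge V_m$, and consequently*
$$\|r_n-r_m\|^2\le V_n-V_m. \tag{7}$$

*Proof.* Let $\hat f_m$ be the fit at time $m$, and let $g$ consist of the first $m$ coordinates of the fit at time $n$. Then $g\in\mathcal F_m$. Since $\hat f_m$ is a projection onto a convex set, $\langle r_m,g-\hat f_m\rangle\le0$. On the first $m$ coordinates $r_n-r_m=\hat f_m-g$, so $\langle r_m,r_n-r_m\rangle\ge0$. Expanding the square gives (7). ∎

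Suppose the scores are independent with unit variance and the inequality is strict. Then $\mathbb E[S_mS_n]\ne\mathbb E[S_m^2]$, so $S_n$ is not a martingale in any filtration.

*Proof of Theorem 2.1(i).* The centered Gaussian sequences $S_n$ and $W(V_n)$ have equal variances. By Lemma 3.1, the covariances of the first are at least those of the second. Under exactly these conditions, Slepian's inequality states that
$$\mathbb P[S_n<b_n\ \forall n\le N]\ge\mathbb P[W(V_n)<b_n\ \forall n\le N].$$
Let $N\to\infty$. The bound for $-S_n$ follows by symmetry. ∎

*Proof of Corollary 2.2.* Substituting $(W(t),t)$ for $(S_n,V_n)$ in (5) gives the martingale
$$M(t)=\int e^{\lambda'W(t)-\|\lambda\|^2t/2}\,N(0,\phi^{-1}\mathrm{Id})(d\lambda).$$
Ville's inequality and (4) give the second claim.

For $d=1$, write $M=M^++M^-$ according to the sign of $\lambda$. Then $M^+$ is a nonnegative martingale starting at $1/2$, and $M^-(t)\le1/2$ whenever $W(t)\ge0$. So crossing the upper branch of the boundary $M=\omega$ forces $M^+\ge\omega-1/2$. Apply Ville's inequality and Theorem 2.1(i) to each branch. For Gaussian scores and $\omega>1$, this gives
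$$\mathbb P[\exists n:B_n\ge\omega]\le(\omega-\tfrac12)^{-1}. \tag{8}$$
The first claim is the case $\omega=\alpha^{-1}+1/2$. ∎

The same geometry applies when the randomness lies in the errors. Let $y_i=\theta_i+\varepsilon_i$ with independent $N(0,1)$ errors, and let $\Theta_0,\Theta_1$ be nonempty convex sets of mean sequences. For the next result only, let $r_n$ be the shortest vector in the closure of $\Theta_1-\Theta_0$ restricted to $n$ coordinates. Put
$$\log E_n=\langle r_n,Y_n\rangle-\sup_{\theta\in\Theta_0}\langle r_n,\theta\rangle-\tfrac12\|r_n\|^2 .$$
When a closest pair of means exists at time $n$, $E_n$ is its likelihood ratio, the classical minimax statistic (Goldenshluger et al., 2015). Statistics optimized separately at each horizon generally do not form an $e$-process (see Corenflos, 2026). Here Wald's thresholds remain valid regardless.

**Corollary 3.2.** *For $0<\alpha<1$, we have $\mathbb P_\theta[\exists n:E_n\ge1/\alpha]\le\alpha$ on $\Theta_0$, and $\mathbb P_\theta[\exists n:E_n\le\alpha]\le\alpha$ on $\Theta_1$.*

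*Proof.* Apply Theorem 2.1(i) with $\mu=0$, $\mathcal F=\Theta_0-\Theta_1$ and scores $\varepsilon_i$. On $\Theta_0$ we have $\log E_n\le S_n-V_n/2$. The projection property gives $\langle r_n,\theta^1-\theta^0\rangle\ge V_n$ for all $\theta^j\in\Theta_j$, so on $\Theta_1$ we have $\log E_n\ge S_n+V_n/2$. Finally, $\mathbb P[\exists t:W(t)\ge t/2+\log(1/\alpha)]=\alpha$. ∎

Property (7) also holds for other losses and for penalized fits.

**Lemma 3.3.** *Let $\rho_i\ge0$ be convex losses with 1-Lipschitz derivatives, and let $\mathrm{pen}\ge0$ be a fixed convex penalty. Suppose $\hat f_n$ minimizes $R_n(f)=\sum_{i\le n}\rho_i(f(x_i))+\mathrm{pen}(f)$ over $\mathcal F$. Then (7) holds with $r_{n,i}=-\rho_i'(\hat f_n(x_i))$ and $V_n=2R_n(\hat f_n)$.*

*Proof.* Such losses satisfy the standard inequalities
$$\rho(t)-\rho(s)-\rho'(s)(t-s)\ge\tfrac12(\rho'(t)-\rho'(s))^2,\qquad \rho(t)\ge\tfrac12\rho'(t)^2 .$$
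The first, together with the first-order condition for $\hat f_m$, gives
$$R_m(\hat f_n)-R_m(\hat f_m)\ge\tfrac12\sum_{i\le m}(r_{n,i}-r_{m,i})^2.$$
Add the second inequality for $m<i\le n$. For $m=0$, use only the second inequality and $\mathrm{pen}\ge0$. ∎

### 3.2 Boundary Crossing Without Martingales

We prove Theorem 2.1(ii) using only (3) and (7). It therefore also covers the penalized lasso, Huber regression and rescaled logistic regression, with $r_n$ and $V_n$ as in Lemma 3.3.

Let $\mathsf N(x)=\|x\|$, or $\mathsf N(x)=\max(x,0)$ in the one-sided case. Put $Q(u)=\mathbb P[\mathsf N(W(1))\ge u]$. Indices with $V_n=0$ or $b_n=\infty$ contribute nothing. By monotone convergence, we may keep only finitely many of the others. Set
$$e_n=r_n/\sqrt{V_n},\qquad s_n=\log V_n,\qquad u_n=b_n/\sqrt{V_n}.$$
By (7), $\|e_n\|\le1$. Moreover, if $q=V_m/V_n\le1$, then
$$\|e_n-e_m\|\le\sqrt{1-q}+(1-\sqrt q)\le2\sqrt{|s_n-s_m|}. \tag{9}$$

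At height $u$, looks within distance $u^{-2}$ on the scale $s$ cost about as much as one look. For Brownian motion, looks further apart behave almost independently. The next two lemmas, proved in Appendix A, make these statements precise. Their constants depend only on $d$.

**Lemma 3.4.** *For $u\ge1$ and every index $j$,*
$$\mathbb P\Big[\max_{n:\,|s_n-s_j|\le u^{-2}}\mathsf N(Z_n'e_n)\ge u\Big]\le C\kappa\,Q(u).$$

**Lemma 3.5.** *Let $\mathcal J$ be a finite set of indices with $u_j\ge1$, such that $|s_j-s_k|>\min(u_j,u_k)^{-2}$ for distinct $j,k\in\mathcal J$. Then*
$$\mathbb P[\exists j\in\mathcal J:\mathsf N(W(V_j))\ge b_j]\ge c\min\Big(1,\sum_{j\in\mathcal J}Q(u_j)\Big).$$

*Proof of Theorem 2.1(ii).* If some $u_n<1$, the Brownian probability is at least $Q(1)$, and (4) is immediate.

Otherwise, select an index $j$ with the smallest $u_j$, and delete all $n$ with $|s_n-s_j|\le u_j^{-2}$. Repeat on the remaining indices until none is left. Let $\mathcal J$ be the set of selected indices. Every index deleted together with $j$ has $u_n\ge u_j$, so Lemma 3.4 gives
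$$\mathbb P[\exists n:\mathsf N(S_n)\ge b_n]\le\min\Big(1,\ C\kappa\sum_{j\in\mathcal J}Q(u_j)\Big).$$
By construction $\mathcal J$ satisfies the hypothesis of Lemma 3.5, which completes the proof. ∎

## 4 Discussion

Refitting over a convex class makes successive scores at least as correlated as Brownian motion on the residual sum of squares clock. This lets randomization justify Brownian boundaries with no model for the outcomes. It also preserves the main advantage of the Gaussian sequential $F$-test, that each covariate costs one degree of freedom. Theorem 2.6 shows that supermartingales in the data filtration cannot do this in general.

The results have limits. Our constants $C_d$ and $C_\pi$ are large and unoptimized, so the fully explicit level-$\alpha$ test is the one with Gaussian scores. Baselines and enrollment must not react to earlier assignments, which martingale methods do allow. We bound crossing probabilities and do not claim that $B_n$ is an $e$-process. Heterogeneous effects incur the correction in (6). Finally, we do not know the best constant in (4), or whether it can be chosen independently of $d$.

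## References

Bentkus, V. and D. Dzindzalieta (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Gail, M. H., W. Y. Tan, and S. Piantadosi (1988). Tests for no treatment effect in randomized clinical trials. *Biometrika* 75.

Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

Grünwald, P., A. Henzi, and T. Lardy (2024). Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.* 119.

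Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

Jennison, C. and B. W. Turnbull (1997). Group-sequential analysis incorporating covariate information. *J. Amer. Statist. Assoc.* 92.

Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes. arXiv:2610.25613.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2022). Anytime-valid $F$-tests for faster sequential experimentation through covariate adjustment. arXiv:2210.08589.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2024). Anytime-valid inference in linear models and regression-adjusted causal inference. Later version of arXiv:2210.08589.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22.

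Pinelis, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* 11.

Plamadeala, V. and W. F. Rosenberger (2012). Sequential monitoring with conditional randomization tests. *Ann. Statist.* 40.

Ramdas, A., J. Ruf, M. Larsson, and W. M. Koolen (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.* 141.

Ramdas, A. and R. Wang (2025). Hypothesis testing with e-values. *Found. Trends Stat.* 1.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Van Lancker, K., J. Betz, and M. Rosenblum (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

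Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Waudby-Smith, I., D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.

Xia, L., O. Y. Feng, Y. Feng, M. Xu, and R. J. Samworth (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.

## A Boundary Crossing

Constants in this appendix depend only on $d$. We drop the subscript of $Z_n$.

The normal and chi tails satisfy $Q(u)\asymp(1+u)^{d-2}e^{-u^2/2}$ for $u\ge0$. Hence
$$ce^{-u^2}\le Q(u)\le Ce^{-u^2/4},\qquad Q(u+t)\le CQ(u)e^{-ut}\qquad(u\ge0,\ t\in\mathbb R). \tag{10}$$
To check the last bound when $u+t\ge0$, note that the ratio of polynomial factors is at most $(1+|t|)^{|d-2|}\le Ce^{t^2/2}$. When $u+t<0$, we have $Q(u)e^{-ut}\ge Q(u)e^{u^2}\ge c$.

We also need
$$\mathbb P[\mathsf N(Z'v)\ge u]\le C\kappa\,Q(u)\qquad(\|v\|\le1,\ u\in\mathbb R). \tag{11}$$
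This is immediate if $d=1$ or $u\le2$. Otherwise, let $\theta$ be uniform on the unit sphere and independent of $Z$. Given $\|Z'v\|\ge u$, the event $\theta'Z'v\ge u-1/u$ has probability at least $\mathbb P[\theta_1\ge1-u^{-2}]\ge cu^{1-d}$. By (3), the left side of (11) is then at most $Cu^{d-1}\kappa(1-\Phi(u-1/u))\le C\kappa Q(u)$.

### A.1 Proof of Lemma 3.4

At level $k\ge0$, split $[s_j-u^{-2},s_j+u^{-2}]$ into $2^k$ nested dyadic cells. Choose a representative index in each occupied cell, taking $j$ at level $0$. Let $n(k)$ represent the level-$k$ cell containing $s_n$. For large $k$ we have $s_{n(k)}=s_n$, and so $e_{n(k)}=e_n$ by (9).

Choose a unit vector $v$ whose span contains $e_j$. Let $P^\perp$ be the projection onto its orthogonal complement, and put
$$\Delta_k(n)=P^\perp(e_{n(k)}-e_{n(k-1)}),\qquad k\ge1.$$
Then $P^\perp e_n=\sum_k\Delta_k(n)$. As $n$ varies, $\Delta_k(n)$ takes at most $2^k$ values. By (9), $\|\Delta_k(n)\|^2\le16\cdot2^{-k}u^{-2}$.

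The weights $w_k=(\sqrt2-1)2^{-k/2}$, $k\ge1$, sum to one. Define
$$v_k^\pm(n)=\pm v+\Delta_k(n)/w_k,\qquad \gamma_k=u+(10k-\Lambda)/u,\qquad \Lambda=10\sum_kkw_k .$$
Then $\sum_kw_kv_k^\pm(n)=\pm v+P^\perp e_n$ and $\sum_kw_k\gamma_k=u$.

Since $\|e_n\|\le1$, the vector $e_n$ lies on the segment joining the two points $\pm v+P^\perp e_n$. By convexity of $\mathsf N$, the event $\mathsf N(Z'e_n)\ge u$ therefore implies $\mathsf N(Z'v_k^\pm(n))\ge\gamma_k$ for some $k$ and some sign.

By orthogonality, $\|v_k^\pm(n)\|\le\sigma:=(1+99u^{-2})^{1/2}\le10$. Hence
$$\gamma_k/\sigma\ge u+(k-\Lambda-50)/u.$$
By (10) and (11), each level-$k$ event has probability at most $C\kappa Q(u)e^{-k}$. There are at most $2^{k+1}$ such events, and $\sum_k2^{k+1}e^{-k}<\infty$. ∎

### A.2 Proof of Lemma 3.5

Order $\mathcal J$ so that $u_j$ is nondecreasing. Let $X_j=W(V_j)/\sqrt{V_j}$, $\mathcal A_j=\{\mathsf N(X_j)\ge u_j\}$ and $m=\sum_jQ(u_j)$. We show that for each $j$,
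$$\sum_{k>j}\mathbb P[\mathcal A_j\cap\mathcal A_k]\le CQ(u_j)(1+m). \tag{12}$$
Given (12), the number of events that occur has mean $m$ and second moment at most $C(m+m^2)$. The Cauchy–Schwarz inequality then proves the lemma.

Fix $j$ and $k>j$. Write $u=u_j$, $v=u_k\ge u$, $D=|s_j-s_k|$ and $\rho=e^{-D/2}$. Then $X_k=\rho X_j+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $X_j$. Consequently
$$\mathsf N(X_k)\le\rho\,\mathsf N(X_j)+\sqrt{1-\rho^2}\,\mathsf N(\xi).$$

*Distant looks, $D\ge4\log v$.* Here $\rho\le v^{-2}$. Split according to whether $\mathsf N(X_j)\ge2v$, and use (10):
$$\mathbb P[\mathcal A_j\cap\mathcal A_k]\le Q(2v)+Q(u)Q(v-2/v)\le CQ(u)Q(v).$$
These terms contribute at most $CQ(u)m$ to (12).

*Nearby looks, $D<4\log v$.* One bound is
$$\mathbb P[\mathcal A_j\cap\mathcal A_k]\le Q(v)\le CQ(u)e^{-u(v-u)}.$$
For a second bound, put $t=(1-\rho)u/2$ and split according to whether $\mathsf N(X_j)\ge u+t$. Since $u-\rho(u+t)\ge t$,
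$$\mathbb P[\mathcal A_j\cap\mathcal A_k]\le Q(u+t)+Q(u)\,Q\big(u\sqrt{(1-\rho)/8}\big)\le CQ(u)e^{-(1-\rho)u^2/32}.$$
Now $1-\rho\ge\min(D,1)/3$. The geometric mean of the two bounds is therefore at most
$$CQ(u)\exp\{-cu^2\min(D,1)-u(v-u)/2\}. \tag{13}$$

For an integer $l\ge1$, consider the nearby looks with $lu\le v<(l+1)u$. Their times $s_k$ are more than $(2lu)^{-2}$ apart and lie within $4\log(2lu)$ of $s_j$. So there are at most $C(lu)^3$ of them, and over this group
$$\sum e^{-cu^2\min(D,1)}\le\sum e^{-cu^2D}+C(lu)^3e^{-cu^2}\le Cl^3 .$$
Also $u(v-u)\ge l-1$ in this group. The terms (13) thus sum to at most $CQ(u)\sum_ll^3e^{-(l-1)/2}\le CQ(u)$. This proves (12). ∎

## B Proof of Theorem 2.3

Constants in this appendix depend only on $\pi$. Put $\epsilon=\eta^{1/6}$ and $\lambda=\log(1/\epsilon)$. We may assume that $\epsilon$ is positive and smaller than a suitable constant, since otherwise the claim is trivial. It suffices to prove the bound $\alpha+C\lambda^3\epsilon$. By monotonicity in $\alpha$, we may also assume $\alpha\ge\epsilon$.

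Let $\omega=\alpha^{-1}+1/2$, and set
$$q_n=\frac{r_n}{\sqrt{\phi+V_n}},\qquad t_n=\log(1+V_n/\phi),\qquad g(t)=\sqrt{t+2\log\omega}.$$
Then $B_n\ge\omega$ exactly when $|\langle q_n,z\rangle|\ge g(t_n)$. As in (9), $\|q_n\|\le1$ and $\|q_n-q_m\|\le2\sqrt{|t_n-t_m|}$.

By Hoeffding's inequality, $\langle q_n,z\rangle$ has sub-Gaussian increments. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, for every interval $U$ of length $h$ and every $x\ge0$,
$$\mathbb P\Big[\sup_{t_m,t_n\in U}|\langle q_n-q_m,z\rangle|>C\sqrt h\,(1+x)\Big]\le2e^{-x^2}. \tag{14}$$

*Step 1: truncate.* By Hoeffding's inequality and (14), a crossing with $t_n\in[k,k+1)$ has probability at most $Ce^{-ck}$. Take $T=\lceil C\lambda\rceil$ with $C$ large. Crossings with $t_n\ge T$ then have total probability at most $C\epsilon$.

*Step 2: discretize.* Split $[0,T)$ into cells of length at most $\epsilon^2$, and choose one index in each occupied cell. This gives a set $\mathcal J$ with $|\mathcal J|\le C\lambda\epsilon^{-2}$. If it is empty, we are done. Define
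$$H(z)=\max_{j\in\mathcal J,\ \pm}\ \{\pm\langle q_j,z\rangle-g(t_j)\}.$$
Apply (14) to each cell with $x=2\sqrt\lambda$, and note that $g$ varies by at most $\epsilon$ on a cell. Outside an event of probability $C\epsilon$, a crossing before $T$ implies $H(z)\ge-w$, where $w=C\epsilon\sqrt\lambda$.

*Step 3: replace the coins.* We use a smooth maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013). With $\gamma=\log(2|\mathcal J|)/\epsilon$, let
$$H_\gamma(z)=\gamma^{-1}\log\sum_{j,\pm}e^{\gamma(\pm\langle q_j,z\rangle-g(t_j))},$$
so that $H\le H_\gamma\le H+\epsilon$. Fix a smooth $\psi$ with $1_{[0,\infty)}\le\psi\le1_{[-1,\infty)}$, and put $G=\psi((H_\gamma+w)/\epsilon)$.

Let $m_i=\max_{j\in\mathcal J}|q_{j,i}|$. For $k=1,2,3$ we have $|\partial_i^kH_\gamma|\le C\gamma^{k-1}m_i^k$, and so $|\partial_i^3G|\le C\lambda^2\epsilon^{-3}m_i^3$. Moreover $\sum_im_i^3\le|\mathcal J|\eta$.

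Replace the $z_i$ one at a time by independent standard normals $\xi_i$. The first two moments agree, so Taylor's theorem gives
$$|\mathbb EG(z)-\mathbb EG(\xi)|\le C\lambda^3\epsilon^{-5}\eta=C\lambda^3\epsilon.$$
Hence
$$\mathbb P[H(z)\ge-w]\le\mathbb P[H(\xi)\ge-w-2\epsilon]+C\lambda^3\epsilon .$$

*Step 4: apply the Gaussian bound.* On $[0,T)$ we have $\sqrt{2\log1.5}\le g\le C\sqrt\lambda$. Thus $g-w-2\epsilon>0$ and $(g-w-2\epsilon)^2\ge g^2-C\epsilon\lambda$. On the last event, the statistic (5) computed from $\xi$ therefore reaches $\omega e^{-C\epsilon\lambda}$. By (8), this has probability at most
$$(\omega e^{-C\epsilon\lambda}-\tfrac12)^{-1}\le\alpha+C\epsilon\lambda.$$
Adding the errors from the four steps completes the proof. ∎

## C Power and Heterogeneous Effects

Write $a=A_n$ and $\mu=(\mu_1,\dots,\mu_n)$. Adding the variational inequalities for two projections gives the standard bound
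$$\|h\|^2\le\langle v,h\rangle\qquad\text{for }h=\Pi_n(\mu+v)-\Pi_n(\mu). \tag{15}$$

*Proof of Proposition 2.4.* Take $v=(\delta-\delta_0)a$ and $g=h/(\delta-\delta_0)$. Then $g\in\Delta^{-1}(\mathcal F_n-\mathcal F_n)$, and (15) reads $\|g\|^2\le\langle a,g\rangle$. Therefore
$$\frac{S_n(\delta_0)-S_n}{\delta-\delta_0}=n-\langle a,g\rangle\ge\|a-g\|^2\ge I_n(\Delta).$$
The second claim holds because the distance to $\mathcal F_n$ is 1-Lipschitz. ∎

*Proof of Theorem 2.8.* Fix $n$ and put $\zeta_i=\tau_i-\bar\tau_n$. Then $\sum_i\zeta_i=0$ and $|\zeta_i|\le L$. Taking $v=a\circ\zeta$ in (15), we get
$$S_n(\bar\tau_n)=\langle a,r_n\rangle-\langle a,h\rangle .$$
Let $\mathcal G=L^{-1}(\mathcal F_n-\mathcal F_n)$ and $c^\pm=\zeta/L\pm\mathbf 1\in[-2,2]^n$. By (15),
$$\pm\langle a,h\rangle\le\langle c^\pm\circ a,h\rangle-\|h\|^2/L\le L\,U(c^\pm),$$
where $U(c)=\sup_{g\in\mathcal G}\{\langle c\circ a,g\rangle-\|g\|^2\}$.

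The function $c\mapsto\mathbb Ee^{U(c)/4}$ is convex, so its maximum over $[-2,2]^n$ is attained at a vertex. By symmetry of the coins, its value at every vertex is $\mathbb Ee^{(n-I_n(L))/4}=e^{D_n}$. Markov's inequality now gives $|\langle a,h\rangle|\le4L(D_n+\ell_n)$, except with probability $2e^{-\ell_n}$.

If $V_n>0$, convexity of the distance to $\mathcal F_n$ gives
$$\sqrt{V_n(\bar\tau_n)}\ge\sqrt{V_n}+\langle r_n,a\circ\zeta\rangle/\|r_n\|.$$
By Hoeffding's inequality, $\sqrt{V_n}\le\sqrt{V_n(\bar\tau_n)}+L\sqrt{2\ell_n}$, except with probability $e^{-\ell_n}$. This bound is trivial if $V_n=0$. Since $\sum_n3e^{-\ell_n}=\alpha_1$ and $b$ is nondecreasing, (6) follows.

For linear $\mathcal F$, let $\xi$ be an independent standard normal vector. Then
$$e^{D_n}=\mathbb Ee^{\|P_na\|^2/4}=\mathbb Ee^{\langle P_n\xi,a\rangle/\sqrt2}\le\mathbb Ee^{\|P_n\xi\|^2/4}\le2^{p/2}.\qquad∎$$

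## D The Supermartingale Lower Bound

*Proof of Theorem 2.6.* Let $\mathbb Q$ be the law of the first $n$ observations when the effect is $\delta$ and $\beta\sim N(0,\gamma\,\mathrm{Id})$. Put $w_i=y_i-a_i\delta$. Under $\mathbb Q$, the law of $w_i$ given the past is $N(m_i,v_i)$. Here $m_i$ is a linear function of $w_1,\dots,w_{i-1}$, and
$$v_i^{-1}=\big[(\mathrm{Id}+\gamma X_iX_i')^{-1}\big]_{ii}\longrightarrow1-h_i\qquad(\gamma\to\infty),$$
where $X_i$ has rows $x_1',\dots,x_i'$.

Define another law $\mathbb P'$ recursively. Draw $(a_i,z_i)$ as before, and independently draw $y_i\sim N(m_i,v_i)$, with $m_i$ still computed from the earlier values $y_k-a_k\delta$.

The law $N(m_i,v_i)$ is a mixture of the laws $N(x_i'\beta,1)$ over a posterior density for $\beta$. Each transition of $\mathbb P'$ is thus a mixture of null transitions, so $M$ is a $\mathbb P'$-supermartingale. (All these laws are mutually absolutely continuous, so Fubini's theorem handles the exceptional sets.) By Ville's inequality, rejection by time $n$ has $\mathbb P'$-probability at most $\alpha$.

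The log likelihood ratio is
$$\log\frac{d\mathbb Q}{d\mathbb P'}=\sum_{i\le n}\Big(\frac{\delta a_i(y_i-m_i)}{v_i}-\frac{\delta^2}{2v_i}\Big).$$
Under $\mathbb P'$, the variables $a_i(y_i-m_i)/\sqrt{v_i}$ are independent standard normals. By the Neyman–Pearson lemma, the $\mathbb Q$-probability of rejection is at most
$$\Phi\Big(|\delta|\big(\textstyle\sum_{i\le n}v_i^{-1}\big)^{1/2}-\Phi^{-1}(1-\alpha)\Big).$$
The infimum over $\beta$ is at most this average. Let $\gamma\to\infty$. ∎

*Proof of Corollary 2.7.* (i) Put $R=\mathrm{Id}-P_n$ and $\nu=n-p$. Then
$$S_n(0)=Z_n'R(\delta A_n+\varepsilon),\qquad V_n(0)=\|R(\delta A_n+\varepsilon)\|^2.$$
Their means are $\nu\delta\,\mathbb E[z_1a_1]\ne0$ and $\nu(1+\delta^2)$. Both are quadratic forms in independent centered units with finite fourth moments. Their variances are therefore at most $C_\delta\sum_{i,j}R_{ij}^2=C_\delta\nu$. By Chebyshev's inequality, $B_n(0)\to\infty$ in probability as $\nu\to\infty$, uniformly in $p$ and $\beta$.

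(ii) For $i\le p$ we have $h_i=1$. For $i>p$, use the orthonormal discrete Chebyshev polynomials on $\{1,\dots,i\}$ (Szegő, 1975, Section 2.8). The squared value at the endpoint $i$ of the polynomial of degree $k$ is
$$\frac{(2k+1)\,((i-1)!)^2}{(i+k)!\,(i-k-1)!}=\varpi_k-\varpi_{k+1},\qquad \varpi_k=\prod_{j=1}^k\frac{i-j}{i+j-1}.$$
Summing over $k<p$ gives
$$1-h_i=\varpi_p\le\exp\Big(-\sum_{j=1}^p\frac{2j-1}{2i}\Big)=e^{-p^2/(2i)}.$$
If $p\ge2$ and $n\le p^2/(6\log p)$, then $J_n\le np^{-3}\le1/p$. Theorem 2.6 now gives the claim. ∎
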